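\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}

\title{The Price of Enjoying Non-linearity in Multinomial Logistic Bandits:\\ A Tight Regret Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
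\maketitle

\begin{abstract}
We study how much a learner can gain from the non-linearity of a multinomial logistic bandit. With two outcomes, a single algorithm has leading regret $\tilde O(d\sqrt{T/\kappa_*})$ on all instances, where $d$ is the dimension and $1/\kappa_*$ is the normalised reward variance at the optimal action. For $K$ outcomes and a reward vector of norm $R$, Boudart, Gaillard and Rudi (2025) state the rate $Rd\sqrt{KT/\kappa_*}$, on finite action sets and with an additive term that grows with the inverse gap. We show that such a term is unavoidable when $K\ge3$, and we determine what is achievable without it. Up to logarithmic factors and lower-order terms, the optimal guarantees are exactly
\[
B+\frac{R^2d^2KT}{\kappa_*B},
\]
where $B$ must be chosen in advance. On an explicit action set, every algorithm is at best on one of these curves, and each curve is attained on every compact action set. The square-root rate can therefore be reached at any one value of $\kappa_*$, but not at two distant values. Covering the range $1\le\kappa_*\le k$ costs a factor $\tilde\Theta(k^{1/4})$, which can be exponential in the norm of the parameter. The factor $k^{1/4}$ is necessary on every action set spanning at least two dimensions, including the sphere. To obtain the exact dependence on $d$ and $K$, we hide the existence of a good action in an inner product modulo two.
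\end{abstract}

\section{Introduction}

In a multinomial logistic (MNL) bandit, a learner picks actions $x_1,\dots,x_T$ in a set $\X\subset\R^d$. Action $x_t$ produces one of $K$ outcomes, $y_t\sim\mu(\theta_*x_t)$, where $\mu$ is the softmax function and the matrix $\theta_*$ is unknown. Outcome $y$ is worth a known amount $\rho_y$, and performance is measured by
\[
\textstyle \Reg_T:=\sum_{t=1}^T\rho^\top\big(\mu(\theta_*x_*)-\mu(\theta_*x_t)\big),
\]
with $x_*$ an optimal action. Write $R=\|\rho\|_2$, and let $R^2/\kappa_*$ be the variance of the reward at $x_*$. This variance can be exponentially small in the bound $S$ on the norm of $\theta_*$. We ask to what extent the regret can be made small with it.

\paragraph{Related work}
For two outcomes the answer is known. \citet{faury} moved the worst-case inverse curvature $\kappa$ to a lower-order term. \citet{abeille} then obtained regret $\tilde O(d\sqrt{T/\kappa_*}+\kappa d^2)$ without knowledge of $\kappa_*$, and showed that the leading term is optimal. The multinomial model is due to \citet{amani}. Sharper or faster algorithms were given by \citet{lee}, \citet{zhang} and \citet{he}, with multinomial bounds that do not improve with $\kappa_*$. \citet[Appendix~C.5]{zhang} left open whether the binary phenomenon extends.

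\citet{boudart} introduced the multinomial constant $\kappa_*$ used here and gave a positive answer. For finite action sets, they state the bound
\begin{equation}\label{eq:bgr}
\Reg_T\le\tilde O\Big(Rd\sqrt{KT/\kappa_*}+\kappa(R+\nu)d^2K^2\Big),
\end{equation}
together with a lower bound $\Omega(Rd\sqrt{KT/\kappa_*})$ on the sphere. The constant $\nu$ is inversely proportional to the gap between the best and the second-best action. When this gap is of order $T^{-1/2}$, as is typical of minimax instances, the second term of \eqref{eq:bgr} can exceed the first. The binary result has no such term. This leaves the question of whether $\nu$ can be removed and, if not, what the best gap-free guarantee is.

\paragraph{Main contributions}
We answer both parts of this question. Let $F(k)$ be the worst expected regret of a given algorithm over the instances with $\kappa_*\ge k$.
\begin{itemize}[leftmargin=*]
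\item For all $d\ge6$ and $K\ge3$ we construct a finite action set on which every algorithm satisfies
\[
\big(F(k_1)+Rd^2K\big)\big(F(k_2)+Rd^2K\big)\gtrsim R^2d^2KT/k_1
\]
whenever $S\ge10K^3$ and $1\le k_1\le k_2\le e^{S/5}$ (Theorem~\ref{thm:lower}). Multiplying the minimax rates at the two levels gives only $R^2d^2KT/\sqrt{k_1k_2}$. Our bound is larger by the factor $\sqrt{k_2/k_1}$, which can be exponential in $S$.
\item The trade-off is tight. For every $B>0$ and every compact action set, a variance-penalised elimination algorithm has regret $\tilde O(B+R^2d^2KT/(\kappa_*B)+\kappa Rd^2K)$ (Theorem~\ref{thm:upper}).
\item To keep the leading term of \eqref{eq:bgr} at all levels, an additive term of order $\nu d^2K$ is necessary (Corollary~\ref{cor:nu}). Up to logarithms, this dependence on $\nu$ is also sufficient (Theorem~\ref{thm:nu}).
\item With three outcomes, the gap-free square-root rate fails on every action set that spans at least two dimensions (Theorem~\ref{thm:any}).
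\end{itemize}
Table~\ref{tab} compares these results with earlier ones.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
Setting & Reference & Regret & Action set\\
\midrule
Binary & \citet{abeille} & $d\sqrt{T/\kappa_*}+\kappa d^2$ & any\\
\midrule
Multinomial & \citet{zhang} & $RdK\sqrt T+\kappa d^2K^{3/2}$ & any\\
 & \citet{boudart} & $Rd\sqrt{KT/\kappa_*}+\kappa(R+\nu)d^2K^2$ & finite\\
 & Theorem~\ref{thm:nu} (tight in $\nu$ by Corollary~\ref{cor:nu}) & $Rd\sqrt{KT/\kappa_*}+(\kappa R+\nu)d^2K$ & finite\\
 & Theorem~\ref{thm:upper} (tight by Theorem~\ref{thm:lower}) & $B+R^2d^2KT/(\kappa_*B)+\kappa Rd^2K$ & any\\
\bottomrule
\end{tabular}
\caption{Regret guarantees, without logarithmic factors or factors of $S$. We make no optimality claim for the terms proportional to $\kappa$.}\label{tab}
\end{table}

Our proofs use neither bound of \citet{boudart}, because we could not confirm their dependence on $K$.\footnote{Step~4 of the proof of their upper bound uses $e_1e_1^\top\preccurlyeq1_K1_K^\top/K$, which fails on the vector $e_1-e_2$. Step~3 of the proof of their lower bound treats the perturbed entries as having size $\epsilon$, after a normalisation that multiplies them by about $\sqrt{K+3}/2$.} The case $k_1=k_2$ of our results shows independently that, for large $S$ and in the worst case over action sets, their rate is the correct one when $\kappa_*$ is known.

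\paragraph{Regret trade-offs and testing}
Two earlier results contain the qualitative mechanism. \citet{lattimore15} proved that, with $n$ unstructured arms, regret $B$ against one favoured arm forces regret of order $nT/B$ against another. Our product inequality is modelled on his. \citet{ye} used a deterministic arm and a noisy arm to show that, for general reward distributions, regret cannot scale only with the variance of the optimal action. With one arm per coordinate, such arguments give a product of order $dT$.

To reach $d^2KT$, we must show that deciding whether some action beats a baseline is as costly as finding the best action. The usual lower bounds on the sphere do not give this. In linear bandits on the ball, the optimal value can be estimated from $O(d/\epsilon^2)$ samples, although finding an $\epsilon$-optimal action takes $\Omega(d^2/\epsilon^2)$ \citep{maiti}. For Gaussian linear bandits on other sets, superlinear lower bounds for value estimation were recently obtained by moment matching \citep{value}. We use a different argument, which applies to softmax feedback, adds up over the outcomes and loses no logarithm. It rests on the inner-product extractor of \citet{chor}, in the spirit of the testing lower bounds of \citet{blais}.

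\section{Problem Formulation}

This section fixes the model, which is that of \citet{boudart}, and defines the regret profile of an algorithm.

\paragraph{Notations}
The softmax is $\mu(z)_y\propto e^{z_y}$. Its Jacobian $\nabla\mu(z)$ satisfies $u^\top\nabla\mu(z)u=\mathrm{Var}_{y\sim\mu(z)}(u_y)$. We write $\Pi$ for the orthogonal projection onto $1_K^\perp$, $\|u\|_M^2=u^\top Mu$, and $\osc(u)=\max_yu_y-\min_yu_y\le\sqrt2\|u\|_2$.

\paragraph{Framework and assumptions}
The action set $\X$ is a compact subset of the unit ball of $\R^d$. The reward vector $\rho\in\R_+^K$ is not constant and has norm $R$. The parameter lies in $\Theta:=\{\theta\in\Pi\R^{K\times d}:\|\theta\|_F\le S\}$, where $S\ge1$. Replacing a matrix $\theta$ by $\Pi\theta$ preserves the outcome distributions and does not increase the norm, so we leave this projection implicit in our constructions. The learner may be randomised, knows $\X,\rho,S$ and $T$, and observes $y_t$ after playing $x_t$. The mean, variance and gap of an action are
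\[
r_\theta(x):=\rho^\top\mu(\theta x),\qquad v_\theta(x):=\rho^\top\nabla\mu(\theta x)\rho,\qquad\Delta_\theta(x):=\max_{x'\in\X}r_\theta(x')-r_\theta(x).
\]
We drop the subscript when $\theta=\theta_*$.

\paragraph{Problem-dependent constants}
Let $\X_*$ be the set of optimal actions under $\theta$, and let $\lambda_{K-1}$ denote the second smallest eigenvalue. Define
\[
\frac1\kappa:=\min_{\theta\in\Theta,\,x\in\X}\lambda_{K-1}(\nabla\mu(\theta x)),\qquad
\kappa_*(\theta):=\min_{x\in\X_*}\frac{R^2}{v_\theta(x)}.
\]
We have $\kappa_*\ge1$. Since $\nabla\mu(0)=\Pi/K$, Lemma~\ref{lem:softmax} gives $K\le\kappa\le Ke^{2S}$. For finite $\X$, the constant in \eqref{eq:bgr} is
\[
\nu(\theta):=\frac{2\max_{x,x'\in\X}\big|\sum_y\rho_y^2\,(\mu(\theta x)_y-\mu(\theta x')_y)\big|}{\min_{x\notin\X_*}\Delta_\theta(x)},
\]
with $\nu=0$ if all actions are optimal.

\paragraph{Additional Notations}
The \emph{regret profile} of an algorithm is the non-increasing function
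\[
F(k):=\sup\{\E_\theta[\Reg_T]:\theta\in\Theta,\ \kappa_*(\theta)\ge k\},\qquad k\ge1.
\]
In particular $F(1)$ is its worst-case regret. The symbols $c,c_1,C_1$ are positive universal constants, and $\lesssim$ hides a universal constant. As $\Reg_T\le RT$, a bound that holds with probability $1-1/T$ also holds in expectation after adding $R$.

\section{Lower Bounds}

\subsection{The Regret Frontier}

Our main result couples the regrets at two levels of non-linearity. Its proof is in Appendix~\ref{app:lower}.

\begin{thm}\label{thm:lower}
Let $d\ge6$, $K\ge3$ and $\rho=\frac R{\sqrt5}(2,1,0,\dots,0)$. There is a finite set $\X_{d,K}$ of unit vectors, depending only on $d$ and $K$, with the following property. For all $S\ge10K^3$, $T\ge1$ and $1\le k_1\le k_2\le e^{S/5}$, every algorithm on $\X_{d,K}$ satisfies
\[
\big(F(k_1)+Rd^2K\big)\big(F(k_2)+Rd^2K\big)\ge c\,\frac{R^2d^2KT}{k_1}.
\]
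\end{thm}

Given an algorithm, put $B:=F(e^{S/5})+Rd^2K$. The theorem and the monotonicity of $F$ yield
\begin{equation}\label{eq:frontier}
F(k)+Rd^2K\gtrsim B+\frac{R^2d^2KT}{kB}\qquad\text{for all }k\in[1,e^{S/5}].
\end{equation}
As a function of $1/k$, the right-hand side is a tangent line to the curve $2Rd\sqrt{KT/k}$. The square-root rate is thus the envelope of a family of lines, and each algorithm is confined to one of them. For example, an algorithm with worst-case regret $\tilde O(Rd\sqrt{KT})$ still suffers $\tilde\Omega(Rd\sqrt{KT})$, for large $T$, on an instance with $\kappa_*\ge e^{S/5}$.

The same instances limit how far \eqref{eq:bgr} can be improved.

\begin{cor}\label{cor:nu}
In the setting of Theorem~\ref{thm:lower}, let $1\le k\le e^{S/5}$, $\Lambda\ge1$, $\Lambda_0\ge d^2K$ and $T\ge k\Lambda_0^2$. If an algorithm satisfies
\[
\E_\theta[\Reg_T]\le R\Lambda\sqrt{\frac{T}{\min\{\kappa_*(\theta),k\}}}+R\Lambda_0+c\,\nu(\theta)d^2K\qquad\text{for all }\theta\in\Theta,
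\]
then $\Lambda\ge c\,d\sqrt K\,k^{1/4}$.
\end{cor}

Take $k=e^{S/5}$, let $\log T$ be a large multiple of $S$, and let $S$ grow. The corollary then excludes every such guarantee in which $\Lambda$ is polynomial in $(d,K,S,\log T)$ and $\Lambda_0$ is polynomial in $(d,K,S,\kappa,\log T)$. This remains true if $\Lambda_0$ has an extra factor $T^\alpha$ with $\alpha<1/2$. It applies equally to changing action sets, which include fixed ones.

\subsubsection{Proof Sketch of Theorem~\ref{thm:lower}}
Scale the rewards to $2$ (good), $1$ (neutral) and $0$ (bad). A \emph{safe} action has mean $1$ and almost always returns the neutral outcome, so its variance is about $1/k_2$. The other actions are \emph{risky}, with variance about $1/k_1$ and mean $1\pm\Theta(\epsilon/k_1)$. They form $K-2$ blocks, one for each bad outcome.

The row of the $j$-th bad outcome encodes two strings $a_j,b_j$ of $\Theta(d)$ bits. Block $j$ contains one action for each pair $(a,b)$ with $a\cdot b=1$ modulo $2$, and this action beats the safe one only if $(a,b)=(a_j,b_j)$. So the block contains a good action exactly when $a_j\cdot b_j=1$.

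Softmax weights are products. Rejection sampling therefore simulates the feedback by coins, each of which depends on only one string, and the likelihood of $N$ pairs of coins factorises between $a_j$ and $b_j$. The regret bound of online gradient descent shows that each factor is at most $e^{2\epsilon\sqrt N}$ times a quantity that does not depend on the string. By Lindsey's lemma, the parity then stays hidden until $\epsilon\sqrt N$ is of order $d$.

Ruling out all the blocks thus takes about $k_1d^2K/\epsilon^2$ risky rounds, which cost regret $d^2K/\epsilon$ when the safe action is optimal. A learner with budget $B$ cannot afford this if $\epsilon$ is a small multiple of $d^2K/B$. It then overlooks a good action and loses about $T\epsilon/k_1$.

\subsection{Arbitrary Action Sets}

The set $\X_{d,K}$ serves to obtain the factor $d^2K$. The trade-off itself appears whatever the geometry, as we prove in Appendix~\ref{app:any}.

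\begin{thm}\label{thm:any}
Let $K=3$ and $\rho=\frac R{\sqrt{13}}(3,2,0)$, and suppose that $\X$ spans a space of dimension at least $2$. There is $c_\X>0$, equal to $1/3$ for the unit ball and the unit sphere, such that for all $54\le k\le e^{c_\X S}$ and $T\ge k$, every algorithm satisfies
\[
\big(F(1)+R\sqrt{T/k}\big)\big(F(k)+R\sqrt{T/k}\big)\ge cR^2T.
\]
\end{thm}

On any such set, a guarantee $R\Lambda\sqrt{T/\kappa_*}+R\Lambda_0$ with $\Lambda,\Lambda_0\ge1$ and $T\ge k\Lambda_0^2$ therefore requires $\Lambda\gtrsim k^{1/4}$.

\section{Algorithm and Regret Analysis}

We now show that the bounds on $\X_{d,K}$ are tight. Fix $T\ge2$ and $\delta\in(0,1)$, and set
\[
\iota:=\log(20ST^2/\delta),\qquad D:=d^2K\iota,\qquad n_0:=1152\,\kappa D,\qquad n_\ell:=2^\ell n_0,\qquad J:=\lceil\log_2T\rceil.
\]
Note that $\iota\ge\max\{4,J\}$. Let $\A_1$ be a maximal $1/(2ST)$-separated subset of $\X$, so that $|\A_1|\le(5ST)^d$. Our aim is statistical, and the algorithm is not efficient when $\A_1$ is large.

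\subsection{Estimation Routine}

The routine combines optimal design with maximum likelihood, as \citet{jun} and \citet{mason} do for two outcomes. For $\A\subseteq\A_1$, let $E_\A$ be the space of matrices in $\Pi\R^{K\times d}$ whose rows lie in the span of $\A$.

\begin{algorithm}[ht]
\caption{\textsc{Estimate}$(\A,n,\theta_0)$}\label{alg:est}
Let $\pi$ be the design of Lemma~\ref{lem:design} for the forms $u\mapsto\ip ux^2$ on $\mathrm{span}(\A)$, $x\in\A$\;
Let $\pi'$ be the design of Lemma~\ref{lem:design} for the forms $\vartheta\mapsto\|\vartheta x\|^2_{\nabla\mu(\theta_0x)}$ on $E_\A$, $x\in\A$\;
Play each $x\in\A$ exactly $\lceil n\pi(x)+n\pi'(x)\rceil$ times\;
Return the maximum likelihood estimate $\hat\theta\in E_\A$ for these rounds (or $0$ if there is none)\;
\end{algorithm}

Call a matrix $\theta$ \emph{accurate on $\A$} if $\osc((\theta-\theta_*)x)\le1$ for all $x\in\A$. The next lemma is proved in Appendix~\ref{app:est}.

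\begin{lmm}\label{lem:est}
Let $n\ge n_0$. Algorithm~\ref{alg:est} lasts between $2n$ and $3n$ rounds. With probability at least $1-\delta/T$, its output is accurate on $\A$ and, provided that $\theta_0$ is accurate on $\A$,
\[
|r_{\hat\theta}(x)-r(x)|\le\err_n(x):=9\sqrt{v_{\theta_0}(x)D/n}+4Rn_0/n\qquad\text{for all }x\in\A.
\]
\end{lmm}

\subsection{Elimination Routine}

Theorem~\ref{thm:lower} says that a learner with budget $B$ must sometimes abandon a noisy action that could be optimal. We do so by subtracting a multiple of the variance from each estimate. Variance penalties are classical \citep{maurer}, and the resulting bound resembles the second-order bound of \citet{cesa} with a fixed learning rate. Since the optimal action may be eliminated, we lower the penalty from one phase to the next. This keeps the best penalised value from decreasing.

With $\alpha:=504JD/B$ and $\eta_\ell:=(21D/\alpha+4Rn_0)/n_\ell$, the \emph{penalised rule} is
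\begin{equation}\label{eq:pen}
\A_{\ell+1}=\Big\{x\in\A_\ell:\hat f_\ell(x)\ge\max_{\A_\ell}\hat f_\ell-2\eta_\ell\Big\},\qquad\hat f_\ell:=r_{\theta_\ell}-(2J-2\ell+1)\alpha\,v_{\theta_0}.
\end{equation}
We also analyse the \emph{standard rule}, which has no parameter $B$:
\begin{equation}\label{eq:std}
\A_{\ell+1}=\Big\{x\in\A_\ell:r_{\theta_\ell}(x)+\err_{n_\ell}(x)\ge\max_{\A_\ell}\,(r_{\theta_\ell}-\err_{n_\ell})\Big\}.
\end{equation}

\begin{algorithm}[ht]
\caption{Phased elimination, stopped after $T$ rounds}\label{alg:main}
$\theta_0\gets\textsc{Estimate}(\A_1,n_0,0)$\;
\For{$\ell=1,\dots,J$}{
$\theta_\ell\gets\textsc{Estimate}(\A_\ell,n_\ell,\theta_0)$\;
Compute $\A_{\ell+1}$ by the chosen rule, \eqref{eq:pen} or \eqref{eq:std}\;
}
\end{algorithm}

\subsection{Regret analysis}

The two theorems below are proved in Appendix~\ref{app:upper}. Both hold for all $d\ge1$ and $K\ge2$.

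\begin{thm}\label{thm:upper}
For every compact $\X$, every $\rho$ and every $B>0$, Algorithm~\ref{alg:main} with the penalised rule satisfies, with probability at least $1-\delta$,
\[
\Reg_T\lesssim B+\frac{R^2d^2KT}{\kappa_*B}\,\iota^3+\kappa Rd^2K\iota^2.
\]
\end{thm}

This matches \eqref{eq:frontier} at all levels at once, up to logarithmic factors and the last term. The choice $B=Rd\sqrt{KT/k}$ gives the square-root rate at $\kappa_*=k$. The choice $B=Rd\sqrt{KT}\,k^{-1/4}$ gives $\Lambda=\tilde O(d\sqrt K\,k^{1/4})$ in Corollary~\ref{cor:nu}, with no term in $\nu$. Hence the exponent $1/4$ is exact.

\begin{thm}\label{thm:nu}
Suppose that $v(x)\le R^2/\kappa_*+\bar\nu\,\Delta(x)$ for all $x\in\X$, where $\bar\nu\ge0$ need not be known. Algorithm~\ref{alg:main} with the standard rule satisfies, with probability at least $1-\delta$,
\[
\Reg_T\lesssim Rd\sqrt{KT\iota/\kappa_*}+(\kappa R+\bar\nu)\,d^2K\iota^2.
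\]
One can take $\bar\nu=\nu/2+2R$ if $\X$ is finite. One can take $\bar\nu=R$ on any $\X$ if $\rho$ has only two distinct entries.
\end{thm}

By Corollary~\ref{cor:nu}, the coefficient $d^2K$ of $\nu$ is optimal up to logarithms. The last statement locates the obstruction. With two reward values the mean determines the variance, and adaptation is free for any number of outcomes. Our lower bounds use three values.

\section{Conclusion}

With three or more outcomes, a learner who wants a gap-free benefit from non-linearity must choose in advance the level of $\kappa_*$ at which to be optimal. We determined the resulting frontier in $R,d,K,T$ and $\kappa_*$, up to logarithmic factors and an additive $\tilde O(\kappa Rd^2K)$. Our tight construction uses exponentially many actions and requires $S\ge10K^3$, a threshold we did not optimise. On the sphere, Theorem~\ref{thm:any} gives the right dependence on $\kappa_*$ and $T$, but the dependence of the frontier on $d$ and $K$ remains open.

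\newpage
\appendix
\begin{center}\huge APPENDIX\end{center}

The proofs are arranged in four parts.
\begin{itemize}[nosep,leftmargin=*]
\item[-] Appendix~\ref{app:lower}: Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:nu}
\item[-] Appendix~\ref{app:any}: Proof of Theorem~\ref{thm:any}
\item[-] Appendix~\ref{app:alg}: Analysis of Algorithm~\ref{alg:main}
\item[-] Appendix~\ref{app:aux}: Auxiliary Results
\end{itemize}

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:nu}}\label{app:lower}

If $d\ge196$, let $q=\lfloor(d-4)/16\rfloor\ge12$ and $d'=8q$. If $6\le d<196$, let $q=d'=1$. In both cases $4+2d'\le d$ and $d/200\le q\le d$. Fix unit vectors $\psi(a)\in\R^{d'}$, indexed by $a\in\mathbb F_2^q$, such that
\begin{equation}\label{eq:code}
\ip{\psi(a)}{\psi(a')}\le1/2\qquad\text{for }a\ne a'.
\end{equation}
For $q=1$ take $\pm1$. Otherwise choose them greedily in $\{\pm1/\sqrt{d'}\}^{d'}$. By Hoeffding's inequality each choice excludes a fraction at most $e^{-d'/8}\le2^{-q}$ of this cube, so $2^q$ choices are possible. A pair $(a,b)$ is \emph{even} if $a\cdot b=0$ in $\mathbb F_2$, and \emph{odd} otherwise.

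\subsection{Hiding a Parity}

Let $0<\epsilon\le1/100$. The \emph{oracle} of a pair $(a,b)$ takes two vectors $u,u'$ in the unit ball of $\R^{d'}$. It returns two fresh independent bits, equal to $1$ with probabilities
\[
\tfrac12e^{-\epsilon\ip{\psi(a)}u}\qquad\text{and}\qquad\tfrac12e^{-\epsilon\ip{\psi(b)}{u'}}.
\]

\begin{lmm}\label{lem:parity}
Consider a randomised test that makes at most $N\le q^2/(576\epsilon^2)$ adaptive queries to the oracle. Let $f_0$ and $f_1$ be its acceptance probabilities when $(a,b)$ is a uniform even pair and a uniform odd pair, respectively. Then $f_1\ge f_0-1/4$.
\end{lmm}

\begin{proof}
By conditioning on its internal randomness and adding dummy queries, we may assume that the test is deterministic and makes exactly $N$ queries.

Suppose first that $q=1$. The probabilities above lie in $[0.49,0.51]$, and they change by at most $\sinh\epsilon$ when the pair changes. Each bit thus contributes at most $4.1\epsilon^2$ to the KL divergence between two pairs. By Pinsker's inequality, the total variation distance is at most $\sqrt{4.1\epsilon^2N}<1/4$. From now on $q\ge12$.

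\medskip\noindent\textbf{Step 1: Factorising the likelihood.}
Let $\phi(1,t)=e^{-t}/2$ and $\phi(0,t)=1-e^{-t}/2$. A transcript $h=(h_s,h_s')_{s\le N}$ determines the queries $(u_s,u_s')$, and the $s$-th query depends only on the earlier bits. The probability of $h$ is $P_a(h)Q_b(h)$, where
\[
P_a(h)=\prod_{s\le N}\phi\big(h_s,\ip{\epsilon\psi(a)}{u_s}\big),\qquad Q_b(h)=\prod_{s\le N}\phi\big(h'_s,\ip{\epsilon\psi(b)}{u'_s}\big).
\]

\medskip\noindent\textbf{Step 2: Dominating each factor.}
On the ball of radius $\epsilon$, the losses $z\mapsto-\log\phi(h_s,\ip z{u_s})$ are convex and $2$-Lipschitz. Let $z_s$ be the iterates of Lemma~\ref{lem:ogd} for these losses, and set $\bar P(h)=\prod_s\phi(h_s,\ip{z_s}{u_s})$. Define $\bar Q$ in the same way from the second bits. For all $a,b$ and $h$, that lemma gives
\[
P_a(h)\le e^{2\epsilon\sqrt N}\bar P(h),\qquad Q_b(h)\le e^{2\epsilon\sqrt N}\bar Q(h).
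\]
The iterates at step $s$ depend only on earlier bits. Summing over the last pair of bits, then over the previous pair, and so on, we get $\sum_h\bar P(h)\bar Q(h)=1$.

\medskip\noindent\textbf{Step 3: Applying Lindsey's lemma.}
The matrix $((-1)^{a\cdot b})_{a,b}$ has orthogonal rows of norm $2^{q/2}$, so its operator norm is $2^{q/2}$. Hence, for every $h$,
\[
\Big|4^{-q}\sum_{a,b}(-1)^{a\cdot b}P_a(h)Q_b(h)\Big|\le2^{-q/2}\max_aP_a(h)\max_bQ_b(h)\le2^{-q/2}e^{4\epsilon\sqrt N}\bar P(h)\bar Q(h).
\]
We sum over the accepting transcripts. A fraction $(1+2^{-q})/2$ of the pairs is even, and $4\epsilon\sqrt N\le q/6$. Therefore
\[
\frac{f_0-f_1}2\le\frac{1+2^{-q}}2f_0-\frac{1-2^{-q}}2f_1\le2^{-q/2}e^{q/6}\le2^{-q/4}\le\frac18.\qedhere
\]
\end{proof}

\subsection{The Hard Instances}

Let $m=K-2$ and $w_j=(\cos\frac{2\pi j}m,\sin\frac{2\pi j}m)$ for $1\le j\le m$. We write vectors in $\R\times\R\times\R^2\times\R^{d'}\times\R^{d'}$ and pad them with zeros. The set $\X_{d,K}$ consists of the safe action $x^\circ=(1,0,0,0,0)$ and the risky actions
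\[
x_{j,a,b}=\tfrac12\big(0,1,w_j,\psi(a),\psi(b)\big),\qquad1\le j\le m,\quad(a,b)\text{ odd}.
\]

\begin{prop}\label{prop:hard}
In the setting of Theorem~\ref{thm:lower}, let $B\ge Rd^2K$. There are finite sets $\Theta^-,\Theta^+\subset\Theta$ such that:
\begin{enumerate}[nosep,label=(\alph*)]
\item $\kappa_*\ge k_2$ on $\Theta^-$, $\kappa_*\ge k_1$ on $\Theta^+$, and $\nu d^2K\le C_1k_1B$ on both;
\item any algorithm whose expected regret is at most $B$ throughout $\Theta^-$ satisfies
\[
\max_{\theta\in\Theta^+}\E_\theta[\Reg_T]\ge c_1\frac{R^2d^2KT}{k_1B}-4B.
\]
\end{enumerate}
\end{prop}

\begin{proof}
The regret and $\nu$ scale linearly with $\rho$, and $\kappa_*$ is unchanged by scaling. We may thus take $\rho=(2,1,0,\dots,0)$. Set
\[
\epsilon=\frac{mq^2}{10^6B}\le10^{-6},\qquad\Delta_0=\frac\epsilon{40k_1}.
\]

\medskip\noindent\textbf{Step 1: Defining the parameters.}
Let $L=m^{5/2}$. By symmetry, $\Gamma=\sum_ie^{L\ip{w_i}{w_j}}$ does not depend on $j$. Put $\omega_{ij}=e^{L\ip{w_i}{w_j}}/\Gamma$, so that $\sum_i\omega_{ij}=1$. For $i\ne j$ we have $1-\ip{w_i}{w_j}\ge2\sin^2(\pi/m)\ge8/m^2$, hence $\omega_{ij}\le e^{-8\sqrt m}\le1/(32m)$. It follows that $\omega_{jj}\ge31/32$.

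To a list of pairs $(a_i,b_i)_{i\le m}$ we associate the matrix $\theta$ with rows
\begin{align*}
\text{good outcome:}&\quad(0,\,-7\epsilon/2,\,0,\,0,\,0),\\
\text{neutral outcome:}&\quad(\log k_2,\,2\log k_1,\,0,\,0,\,0),\\
i\text{-th bad outcome:}&\quad(-\log m,\,-2\log\Gamma,\,2Lw_i,\,-2\epsilon\psi(a_i),\,-2\epsilon\psi(b_i)).
\end{align*}
Since $\log m\le L$ and $0\le\log\Gamma\le2L$, the good and bad rows have total squared norm at most $22mL^2=22m^6$. Thus $\|\theta\|_F\le5m^3+\sqrt5\log k_2\le S$. Let $\Theta^-$ consist of the lists with no odd pair, and $\Theta^+$ of those with exactly one.

\medskip\noindent\textbf{Step 2: Computing gaps and variances.}
Call $e^{(\theta x)_y}$ the weight of outcome $y$. Let $W_+$ be the weight of the good outcome, $W_-$ the total weight of the bad outcomes, and $Z$ the sum of all weights. Then
\[
r_\theta(x)=1+\frac{W_+-W_-}Z,\qquad v_\theta(x)\le\E[(\rho_y-1)^2]=\frac{W_++W_-}Z.
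\]
At $x^\circ$, $W_+=W_-=1$ and $Z=k_2+2$. So $r_\theta(x^\circ)=1$ and $v_\theta(x^\circ)\le2/k_2$. At $x_{j,a,b}$, the good weight is $e^{-7\epsilon/4}$, the neutral weight is $k_1$, and the $i$-th bad weight is
\[
\omega_{ij}e^{-\epsilon s_i},\qquad s_i:=\ip{\psi(a_i)}{\psi(a)}+\ip{\psi(b_i)}{\psi(b)}\in[-2,2].
\]
In particular $k_1\le Z\le4k_1$ and $v_\theta(x_{j,a,b})\le3/k_1$. There are two cases.
\begin{itemize}[leftmargin=*]
\item If $(a,b)=(a_j,b_j)$, then $s_j=2$. Using $e^t\le1+t+t^2$ for $|t|\le1$,
\[
W_-\le\tfrac{31}{32}e^{-2\epsilon}+\tfrac1{32}e^{2\epsilon}\le1-\tfrac{15}8\epsilon+4\epsilon^2.
\]
Since $W_+\ge1-\frac74\epsilon$, we get $W_+-W_-\ge\epsilon/10$ and $r_\theta(x_{j,a,b})\ge1+\Delta_0$.
\item Otherwise $s_j\le3/2$ by \eqref{eq:code}, so $\sum_i\omega_{ij}s_i\le\frac32+\frac1{64}$. Jensen's inequality gives $W_-\ge W_+e^{15\epsilon/64}$. Thus $W_--W_+\ge\epsilon/10$ and $r_\theta(x_{j,a,b})\le1-\Delta_0$.
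\end{itemize}
The first case occurs in block $j$ exactly when $(a_j,b_j)$ is odd. The unique optimal action is therefore $x^\circ$ on $\Theta^-$, and it is a risky action on $\Theta^+$. In both families every other action has gap at least $\Delta_0$, so $\nu\le8/\Delta_0$. Since $R^2=5$ and $mq^2\gtrsim d^2K$, this proves (a).

\medskip\noindent\textbf{Step 3: Simulating the feedback.}
The outcome law at $x^\circ$ does not depend on the list. At $x_{j,a,b}$, we repeat the following attempt until it produces an outcome.
\begin{quote}
Propose an outcome with probabilities proportional to $(W_+,k_1,4\omega_{1j},\dots,4\omega_{mj})$. If it is good or neutral, output it. If it is the $i$-th bad outcome, query the oracle of $(a_i,b_i)$ at $(\psi(a),\psi(b))$, and output the proposal if both bits equal $1$.
\end{quote}
Let $Z'=W_++k_1+4$. One attempt outputs each outcome with probability equal to its weight divided by $Z'$. The final outcome therefore has law $\mu(\theta x_{j,a,b})$. The procedure uses the list only through the oracles. Its expected number of attempts is $Z'/Z$, and each attempt makes a query with probability $4/Z'$. By Wald's identity, a risky round uses $4/Z\le4/k_1$ queries in expectation.

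\medskip\noindent\textbf{Step 4: Finding a neglected block.}
Run the algorithm on this simulation. Let $M$ be the number of risky rounds, and $N_i$ the number of queries to oracle $i$. Let $\pr_0$ be the law obtained when the pairs are independent uniform even pairs. The hypothesis of (b) and Steps~2 and~3 give
\[
\E_0[M]\le\frac B{\Delta_0},\qquad\sum_{i=1}^m\E_0[N_i]\le\frac4{k_1}\cdot\frac B{\Delta_0}=\frac{160B}\epsilon.
\]
Fix $j$ with $\E_0[N_j]\le160B/(m\epsilon)$, and consider the event
\[
\mathcal E=\Big\{N_j\le\frac{q^2}{576\epsilon^2},\quad M\le\frac{8B}{\Delta_0}\Big\}.
\]
By Markov's inequality, $\pr_0(\mathcal E^c)\le92160B\epsilon/(mq^2)+1/8\le1/4$.

\medskip\noindent\textbf{Step 5: Changing the parity.}
Define $\pr_j$ like $\pr_0$, except that $(a_j,b_j)$ is a uniform odd pair. A test with access to oracle $j$ can draw the other pairs itself and run the simulation. It rejects as soon as one more query to oracle $j$ would exceed the limit in $\mathcal E$, and it accepts exactly on $\mathcal E$. Lemma~\ref{lem:parity} then gives $\pr_j(\mathcal E)\ge1/2$.

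Under $\pr_j$ the parameter lies in $\Theta^+$, and each safe round costs at least $\Delta_0$. On $\mathcal E$ the regret is thus at least $\Delta_0T-8B$. Since the regret is nonnegative,
\[
\E_j[\Reg_T]\ge\frac{\Delta_0T}2-4B=\frac{mq^2T}{8\cdot10^7\,k_1B}-4B,
\]
which proves (b).
\end{proof}

\subsection{Concluding}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Proposition~\ref{prop:hard} with $B=F(k_2)+Rd^2K$. It gives $F(k_1)+4B\ge c_1R^2d^2KT/(k_1B)$. Because $F(k_2)\le F(k_1)$, the left-hand side is at most $5(F(k_1)+Rd^2K)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nu}]
Apply Proposition~\ref{prop:hard} with $k_1=1$, $k_2=k$ and $B=4R\Lambda\sqrt{T/k}\ge4R\Lambda_0$. Take $c\le1/(2C_1)$. The assumed bound is then at most $B/4+B/4+B/2=B$ on $\Theta^-$, and at most $R\Lambda\sqrt T+3B/4$ on $\Theta^+$. Since $B\le4R\Lambda\sqrt T$, part (b) yields
\[
20R\Lambda\sqrt T\ge\frac{c_1R^2d^2KT}B,\qquad\text{that is,}\qquad\Lambda^2\ge\frac{c_1}{80}\,d^2K\sqrt k.\qedhere
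\]
\end{proof}

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}

\begin{proof}
Scale the rewards to $\rho=(3,2,0)$. Let $B=F(k)+R\sqrt{T/k}\ge1$ and $\epsilon=1/(1000B)$.

\medskip\noindent\textbf{Step 1: Reducing to one coordinate.}
The map $\xi\mapsto\max_{x\in\X}\ip\xi x+\min_{x\in\X}\ip\xi x$ is continuous and odd. It therefore vanishes somewhere on the unit sphere of $\mathrm{span}(\X)$, which is connected. After rescaling, we obtain $\xi$ such that $s=\ip\xi x$ has minimum $-1$ and maximum $1$ on $\X$. Let $c_\X=1/(3\|\xi\|_2)$.

For $a\in[1,3]$, consider the matrix with rows $(\log a)\xi$, $-2(\log k)\xi$ and $0$. Its norm is at most $3\|\xi\|_2\log k\le S$. The outcome weights are $(a^s,k^{-2s},1)$, and the mean reward is
\[
r_a(s)=2+\frac{a^s-2}{Z_a(s)},\qquad Z_a(s)=a^s+k^{-2s}+1.
\]

\medskip\noindent\textbf{Step 2: The low-variance instance.}
The difference $r_a(-1)-r_a(1)$ exceeds $1/4$ at $a=1$ and is negative at $a=2$. Fix $a\in(1,2)$ at which it equals $\epsilon$, and call this instance $\theta^-$. Write $r^-=r_a$, $Z=Z_a$ and $r_*=r^-(-1)<2$. The function
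\[
Z(s)(r^-(s)-r_*)=(3-r_*)a^s+(2-r_*)k^{-2s}-r_*
\]
is convex. It vanishes at $-1$ and is at most $-2\epsilon$ at $1$. Hence $\Delta^-(s):=r_*-r^-(s)\ge(1+s)\epsilon/Z(s)$ on $[-1,1]$.

The optimal actions are thus those with $s=-1$. Their variance is at most $\E[(\rho_y-2)^2]\le5/k^2$, so $\kappa_*(\theta^-)\ge k$ and $\E_{\theta^-}[\Reg_T]\le B$. Moreover $Z(s)\ge k$ for $s\le-1/2$, which gives
\begin{equation}\label{eq:Z}
\frac1{Z(s)}\le\frac{2\Delta^-(s)}\epsilon+\frac1k\qquad\text{for all }s\in[-1,1].
\end{equation}

\medskip\noindent\textbf{Step 3: The alternative.}
Let $a_t=ae^t\in[1,3]$ for $0\le t\le6\epsilon$, and let $\theta^+$ be the instance at $t=6\epsilon$. By Lemma~\ref{lem:softmax}, the probability $p_t(s)$ of the first outcome is at most $e^{6\epsilon}p_0(s)\le3/Z(s)$. We have
\[
\partial_tr_{a_t}(s)=s\,p_t(s)\,(3-r_{a_t}(s)).
\]
At $s=1$ this is at least $3a_t/(a_t+1.01)^2\ge1/2$, so $r^+(1)\ge r_*+2\epsilon$. For every $s$, \eqref{eq:Z} and $k\ge54$ give $r^+(s)-r^-(s)\le54\epsilon/Z(s)\le108\Delta^-(s)+\epsilon$. The gap under $\theta^+$ therefore satisfies
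\begin{equation}\label{eq:gaps}
\Delta^+(s)\ge r^+(1)-r^+(s)\ge\epsilon-108\Delta^-(s).
\end{equation}

\medskip\noindent\textbf{Step 4: Changing measure.}
By \eqref{eq:breg} below, one round at $s$ contributes at most $\frac12(6\epsilon)^2\cdot3/Z(s)$ to the KL divergence. The chain rule and \eqref{eq:Z} give
\[
\mathrm{KL}(\pr_{\theta^-},\pr_{\theta^+})\le108\epsilon B+54\epsilon^2T/k\le1/8.
\]
The event $\{\sum_{t\le T}\Delta^-(\ip\xi{x_t})\le4B\}$ has probability at least $3/4$ under $\theta^-$. By Pinsker's inequality, it has probability at least $1/2$ under $\theta^+$. With \eqref{eq:gaps}, we obtain $F(1)\ge(\epsilon T-432B)/2$. Since $B\le F(1)+R\sqrt{T/k}$, we conclude that $217\,(F(1)+R\sqrt{T/k})\,B\ge T/2000$.
\end{proof}

\section{Analysis of Algorithm~\ref{alg:main}}\label{app:alg}

\subsection{Proof of Lemma~\ref{lem:est}}\label{app:est}

\begin{proof}
Rounding adds at most $2d^2+2d^2K^2\le n$ rounds, which gives the claim on the length. The case $\A=\{0\}$ is trivial, so we exclude it. Condition on the past. Let $(x_s,y_s)$ be the rounds played, and put
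\[
\Sigma(x)=\nabla\mu(\theta_*x),\quad\lambda=d\iota,\quad\beta=dK\iota\ge2dK+\lambda,\quad\gamma=\sqrt{2\kappa d/n},\quad\tau=24\gamma\sqrt\beta=\sqrt{n_0/n}\le1.
\]
Projecting the rows of $\theta_*$ onto $\mathrm{span}(\A)$ changes no logit on $\A$. We may therefore assume that $\theta_*\in E_\A$.

\medskip\noindent\textbf{Step 1: Using the designs.}
On $E_\A$, let $\|\vartheta\|_H^2=\sum_s\|\vartheta x_s\|^2_{\Sigma(x_s)}$. Apply the property of $\pi$ to each row of $\vartheta$, and then the definition of $\kappa$. For all $x\in\A$,
\begin{equation}\label{eq:d1}
\osc(\vartheta x)^2\le2\|\vartheta x\|_2^2\le\frac{2d}n\sum_s\|\vartheta x_s\|_2^2\le\gamma^2\|\vartheta\|_H^2.
\end{equation}
In particular $\|\cdot\|_H$ is a Euclidean norm. If $\theta_0$ is accurate, the property of $\pi'$ and two uses of Lemma~\ref{lem:softmax}(i) give
\begin{equation}\label{eq:d2}
\|\vartheta x\|_{\Sigma(x)}\le e\sqrt{dK/n}\,\|\vartheta\|_H.
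\end{equation}
Define $g_x\in E_\A$ by $\ip{g_x}\vartheta_H=\rho^\top\Sigma(x)\vartheta x$ for all $\vartheta$. Under \eqref{eq:d2}, Cauchy--Schwarz gives $\|g_x\|_H\le e\sqrt{v(x)dK/n}$.

\medskip\noindent\textbf{Step 2: Concentrating the score.}
Let $G(\vartheta)=\sum_s(e_{y_s}-\mu(\theta_*x_s))^\top\vartheta x_s$, where $e_y$ is the $y$-th basis vector. For fixed $\vartheta$, the terms are independent and centred. Their total variance is $\|\vartheta\|_H^2$, and by \eqref{eq:d1} each is at most $\gamma\|\vartheta\|_H$ in absolute value. For $t\le\beta$, Bernstein's inequality gives
\[
|G(\vartheta)|\le(\sqrt{2t}+\gamma t/3)\|\vartheta\|_H\le2\sqrt t\,\|\vartheta\|_H
\]
with probability at least $1-2e^{-t}$. We use this with $t=\beta$ on a $1/2$-net of the unit sphere of $\|\cdot\|_H$, of size at most $5^{dK}$, and with $t=\lambda$ on each $g_x$. Outside an event of probability $2(1+|\A|)e^{-\lambda}\le\delta/T$,
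\begin{equation}\label{eq:score}
|G(\vartheta)|\le4\sqrt\beta\,\|\vartheta\|_H\quad\text{for all }\vartheta\in E_\A,\qquad|G(g_x)|\le2\sqrt\lambda\,\|g_x\|_H\quad\text{for all }x\in\A.
\end{equation}

\medskip\noindent\textbf{Step 3: Localising the estimate.}
Let $\mathcal L$ be the negative log-likelihood, which is strictly convex on $E_\A$. If $\|\vartheta\|_H=24\sqrt\beta$, then $\osc(\vartheta x_s)\le\tau\le1$. By \eqref{eq:breg}, Lemma~\ref{lem:softmax}(i) and \eqref{eq:score},
\[
\mathcal L(\theta_*+\vartheta)-\mathcal L(\theta_*)\ge-G(\vartheta)+\frac{\|\vartheta\|_H^2}{2e}\ge\Big(\frac{288}e-96\Big)\beta>0.
\]
So $\hat\theta$ exists, and $\hat\vartheta=\hat\theta-\theta_*$ satisfies $\|\hat\vartheta\|_H\le24\sqrt\beta$. By \eqref{eq:d1}, $\osc(\hat\vartheta x)\le\tau\le1$ on $\A$, which proves accuracy.

\medskip\noindent\textbf{Step 4: Estimating the rewards.}
Assume that $\theta_0$ is accurate. The first-order condition at $\hat\theta$, in the direction $g_x$, reads
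\[
G(g_x)=\sum_s(g_xx_s)^\top\big(\mu(\hat\theta x_s)-\mu(\theta_*x_s)\big).
\]
Lemma~\ref{lem:softmax}(ii) and Cauchy--Schwarz give $|G(g_x)-\ip{g_x}{\hat\vartheta}_H|\le2\tau\|g_x\|_H\|\hat\vartheta\|_H$. The same lemma at $x$ gives
\[
|r_{\hat\theta}(x)-r(x)-\ip{g_x}{\hat\vartheta}_H|\le2\tau\sqrt{v(x)}\,\|\hat\vartheta x\|_{\Sigma(x)}.
\]
Combining these bounds with \eqref{eq:d2} and \eqref{eq:score},
\[
|r_{\hat\theta}(x)-r(x)|\le e\sqrt{v(x)dK/n}\,\big(2\sqrt\lambda+96\tau\sqrt\beta\big).
\]
Since $v(x)\le e\,v_{\theta_0}(x)$ and $dK\lambda=D$, the first term is at most $9\sqrt{v_{\theta_0}(x)D/n}$. Since $v(x)\le R^2/4$ and $dK\beta=KD\le n_0/1152$, the second is at most $4Rn_0/n$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:nu}}\label{app:upper}

The horizon is reached by phase $J$, because $n_J\ge T$. At most $T$ calls to \textsc{Estimate} are completed. With probability at least $1-\delta$, the conclusions of Lemma~\ref{lem:est} hold for all of them, and we work on this event. The initial call and phase~$1$ together cost at most $9Rn_0$.

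Write $v_*=R^2/\kappa_*$. Some $z_*\in\A_1$ lies within $1/(2ST)$ of an optimal action $x_*$, so that $\osc(\theta_*(z_*-x_*))\le1/T$. By Lemma~\ref{lem:softmax},
\begin{equation}\label{eq:net}
\Delta(z_*)\le R/T,\qquad v_{\theta_0}(z_*)\le e^2v_*.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1: Bracketing the scores.}
Let $f_\ell=r-2(J+1-\ell)\alpha\,v_{\theta_0}$, so that $f_1\le\dots\le f_{J+1}=r$. The AM--GM inequality gives $\err_{n_\ell}\le\alpha v_{\theta_0}+\eta_\ell$. Hence, on $\A_\ell$,
\[
f_\ell-\eta_\ell\le\hat f_\ell\le f_{\ell+1}+\eta_\ell.
\]

\medskip\noindent\textbf{Step 2: The best penalised value does not decrease.}
Let $U_\ell=\max_{\A_\ell}f_\ell$, attained at $z$. If $z\in\A_{\ell+1}$, then $U_{\ell+1}\ge f_{\ell+1}(z)\ge U_\ell$. Otherwise, a maximiser $z'$ of $\hat f_\ell$ belongs to $\A_{\ell+1}$ and satisfies
\[
f_{\ell+1}(z')\ge\hat f_\ell(z')-\eta_\ell\ge\hat f_\ell(z)+\eta_\ell\ge U_\ell.
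\]
In both cases $U_{\ell+1}\ge U_\ell$.

\medskip\noindent\textbf{Step 3: Summing over phases.}
Every $x\in\A_{\ell+1}$ satisfies
\[
r(x)\ge f_{\ell+1}(x)\ge\hat f_\ell(x)-\eta_\ell\ge\hat f_\ell(z)-3\eta_\ell\ge U_\ell-4\eta_\ell\ge f_1(z_*)-4\eta_\ell.
\]
By \eqref{eq:net}, $\Delta(x)\le R/T+2e^2J\alpha v_*+4\eta_\ell$. Phase $\ell+1$ has at most $6n_\ell$ rounds, so
\[
\Reg_T\le9Rn_0+R+2e^2J\alpha v_*T+24J\Big(\frac{21D}\alpha+4Rn_0\Big)\le B+1008e^2\,\frac{J^2Dv_*T}B+106JRn_0.
\]
The theorem follows from $J\le\iota$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nu}]
A best action $z$ of $\A_1$ is never removed by \eqref{eq:std}. For $x\in\A_{\ell+1}$ we have $\Delta(z)\le\min\{R/T,\Delta(x)\}$, and therefore
\[
\Delta(x)\le\Delta(z)+2\,\err_{n_\ell}(x)+2\,\err_{n_\ell}(z)\le\frac RT+36\sqrt{\frac{e(v_*+\bar\nu\Delta(x))D}{n_\ell}}+\frac{16Rn_0}{n_\ell}.
\]
Solving this inequality gives $\Delta(x)\lesssim R/T+\sqrt{v_*D/n_\ell}+(\bar\nu D+Rn_0)/n_\ell$. Phase $\ell+1$ has at most $6n_\ell$ rounds and starts only if $n_\ell\le T$. Summing over the phases,
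\[
\Reg_T\lesssim\sqrt{v_*DT}+J(\bar\nu D+Rn_0),
\]
which is the stated bound.

It remains to check the two values of $\bar\nu$. The hypothesis holds on $\X_*$ by the definition of $\kappa_*$. If $\X$ is finite and $x\notin\X_*$, then
\[
v(x)-v(x_*)=\sum_y\rho_y^2\big(\mu(\theta_*x)_y-\mu(\theta_*x_*)_y\big)+r(x_*)^2-r(x)^2\le(\nu/2+2R)\Delta(x).
\]
If $\rho$ takes only the values $\rho_-<\rho_+$, then $v=(\rho_+-r)(r-\rho_-)$, which is an $R$-Lipschitz function of $r\in[\rho_-,\rho_+]$.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

The following facts are standard. Taylor's formula for the log-sum-exp function gives
\begin{equation}\label{eq:breg}
\mathrm{KL}\big(\mu(z),\mu(z+u)\big)=\log\frac{\sum_ye^{z_y+u_y}}{\sum_ye^{z_y}}-\mu(z)^\top u=\int_0^1(1-t)\|u\|^2_{\nabla\mu(z+tu)}\,dt.
\end{equation}

\begin{lmm}[Self-concordance, cf.\ \citealp{bach}]\label{lem:softmax}
Let $z,u,w\in\R^K$ and $\Sigma=\nabla\mu(z)$.
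\begin{enumerate}[nosep,label=(\roman*)]
\item $\mu(z+u)\le e^{\osc(u)}\mu(z)$ entrywise, and $e^{-\osc(u)}\Sigma\preccurlyeq\nabla\mu(z+u)\preccurlyeq e^{\osc(u)}\Sigma$.
\item If $\osc(u)\le1$, then $|w^\top(\mu(z+u)-\mu(z)-\Sigma u)|\le2\,\osc(u)\|w\|_\Sigma\|u\|_\Sigma$.
\item $|\rho^\top(\mu(z+u)-\mu(z))|\le R\,\osc(u)$.
\end{enumerate}
\end{lmm}

\begin{proof}
The entrywise bound follows from the definition of $\mu$. The matrix bounds follow from it, because $\mathrm{Var}(w_y)=\min_t\E[(w_y-t)^2]$.

Let $\varphi(t)=w^\top\mu(z+tu)$, and let $\E_t$ denote expectation under $\mu(z+tu)$. Then $\varphi'(t)=\mathrm{Cov}_t(w_y,u_y)$, which gives (iii) since $0\le\rho_y\le R$. Also $\varphi''(t)=\E_t[(w_y-\E_tw_y)(u_y-\E_tu_y)^2]$. If $\osc(u)\le1$, Cauchy--Schwarz and (i) give $|\varphi''(t)|\le e\,\osc(u)\|w\|_\Sigma\|u\|_\Sigma$ on $[0,1]$. Taylor's formula then yields (ii).
\end{proof}

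\begin{lmm}[Optimal design, after \citealp{kw}]\label{lem:design}
Let $(Q_x)_{x\in\A}$ be finitely many positive semidefinite forms on a space of dimension at most $p$, where $p\ge1$, and suppose that their sum is positive definite. There is a distribution $\pi$ on $\A$, with at most $2p^2$ atoms, such that $Q_x\preccurlyeq p\sum_{x'}\pi(x')Q_{x'}$ for all $x\in\A$.
\end{lmm}

\begin{proof}
Let $Q$ maximise the determinant over the convex hull of the $Q_x$. First-order optimality gives $\mathrm{Tr}(Q^{-1}Q_x)\le p$, hence $Q_x\preccurlyeq pQ$. By Carath\'eodory's theorem, $Q$ is a mixture of at most $p(p+1)/2+1\le2p^2$ of the forms.
\end{proof}

\begin{lmm}[Online gradient descent, \citealp{zink}]\label{lem:ogd}
Let $\ell_1,\dots,\ell_N$ be convex differentiable functions on the centred Euclidean ball of radius $\epsilon$, with gradients of norm at most $G$. There are points $z_s$ in this ball, each depending only on $\epsilon,G,N$ and $\ell_1,\dots,\ell_{s-1}$, such that $\sum_s(\ell_s(z_s)-\ell_s(z))\le G\epsilon\sqrt N$ for every $z$ in the ball.
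\end{lmm}

\begin{proof}
Start from $z_1=0$ and take projected gradient steps of size $\eta=\epsilon/(G\sqrt N)$. Then
\[
\ell_s(z_s)-\ell_s(z)\le\frac{\|z_s-z\|_2^2-\|z_{s+1}-z\|_2^2}{2\eta}+\frac{\eta G^2}2,
\]
and the sum over $s$ telescopes.
\end{proof}

\end{document}
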